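# Sharp Thresholds for Extending Differential Privacy via Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torkamani et al. showed that a binary mechanism specified on part of a graph of datasets has a heterogeneous differentially private (DP) extension exactly when the specified datasets are pairwise compatible. We determine how far such a criterion survives with $k\ge3$ outputs, for pure DP and with no loss in privacy. Fix $k$ and a lower bound $r>1$ on $e^{\varepsilon(u,v)}$ over all edges. There are two explicit thresholds $k-2<\beta_k<\alpha_k<k-1$. For $r>\alpha_k$, checking boundedly many datasets at a time suffices, and extendability is decided with a nearly linear number of arithmetic operations. For $r<\alpha_k$, no bounded number suffices, even on trees. For $r>\beta_k$, the problem still reduces to linear inequalities with two variables each. For rational $r<\beta_k$, it encodes arbitrary linear feasibility problems with linear overhead. On the Boolean hypercube, with rational $r$ and instances given by circuits, the problem is coNP-complete above $\alpha_k$, PSPACE-complete strictly between the thresholds, and EXP-complete below $\beta_k$. For three outputs, $\alpha_3=(1+\sqrt3)/2$ and $\beta_3\approx1.330$.

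## I. Introduction

Differential privacy (DP) [1] limits how much the output distribution of a mechanism can change between neighboring datasets. The limit is set by a parameter $\varepsilon$. One way to design a mechanism is to choose its distribution on the datasets that matter most, and then fill in the rest. The designer must then know whether the initial choice can be completed at all.

For binary outputs this question is well understood. D'Oliveira, Médard and Sadeghi [2] posed it on a graph whose vertices are datasets. Torkamani, Ebrahimi, Sadeghi, D'Oliveira and Médard [3] allowed a separate parameter $\varepsilon(u,v)$ on each edge and arbitrary distributions at the specified datasets. They proved that pairwise compatibility is necessary and sufficient, and computed the optimal extension in time $\mathcal O(|V|^3|E|)$. A version for $(\varepsilon,\delta)$-DP appears in [4].

Less is known for larger output sets. Rainbow DP [5], [6] gives optimal extensions when boundary datasets with the same preferences have the same distribution. Without that assumption, an extension that is optimal in the dominance order need not exist [6]. Borgs, Chayes, Smith and Zadik [7] extend every private partial mechanism, but they double $\varepsilon$. Liu and Qiu [8] give conditions under which staged local extensions preserve metric DP [9], and implement them on grids. In general, the existence of a lossless extension can be decided by linear programming. These works do not say when a local criterion such as that of [3] exists, or when linear programming can be avoided.

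This paper answers both questions for every $k\ge3$, except at the threshold values themselves. The answers depend on the smallest privacy parameter allowed on an edge, which we write as $\log r$. There are two thresholds, both between $k-2$ and $k-1$. In particular, a bounded compatibility test exists whenever $k\le r+1$. When $k\ge r+2$ and $r$ is rational, the problem is as expressive as linear programming. Thus the binary case is the only one in which such a test exists at every privacy level. Our results concern the existence of an extension, which any algorithm with the guarantee of [3, Theorem 1] must decide. We do not optimize utility.

Several tools are borrowed. Our algorithm starts from McShane's envelopes [10] and applies interval propagation [11]. Encoding circuits by linear inequalities goes back to [12], and passing to succinct instances to [13]. Reductions of linear programming to a network problem, through sums and doublings, appear in [14], [15]. The new ingredient is an exact analysis of how far a tight privacy constraint can propagate, together with matching constructions.

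Section II fixes notation and Section III defines compatibility of higher order. Section IV states the results and explains the ideas behind them. Section V gives the algorithm and the proofs.

## II. Differential Privacy and Extensions via Graphs

Let $\mathcal G(V,E)$ be a finite, simple, connected graph with a symmetric privacy function $\varepsilon(\cdot)$ on its edges. The outputs, also called *colors*, form the set $[k]$. Let $\Delta$ be the set of probability distributions on $[k]$.

**Definition 1 (Heterogeneous DP [3]).** A mechanism $q:V\to\Delta$ is $\varepsilon(\cdot)$-DP if
$$q_i(v)\le e^{\varepsilon(u,v)}q_i(u)\qquad\text{for all }u\sim v,\ i\in[k].\tag{1}$$

Let $R(u,v)$ be the minimum, over all $(u,v)$-paths, of the product of the numbers $e^{\varepsilon(\cdot)}$ along the path. We set $R(v,v)=1$. For nonnegative $q$, condition (1) is equivalent to
$$q_i(v)\le R(u,v)\,q_i(u)\qquad\text{for all }u\ne v,\ i\in[k].\tag{2}$$

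**Definition 2 (Extendability).** A *partial mechanism* is a function $p:S\to\Delta$ with $\emptyset\ne S\subseteq V$. The vertices of $S$ are *terminals*. An *extension* of $p$ is an $\varepsilon(\cdot)$-DP mechanism on $V$ that agrees with $p$ on $S$. If one exists, $p$ is *extendable*.

**Definition 3 (Floor).** An instance has *floor* $r>1$ if $e^{\varepsilon(u,v)}\ge r$ on every edge.

In [3], the set $S$ contains the boundary set of a query. This does not restrict the extendability problem. Indeed, attach to each $u\in S$ a new terminal leaf with distribution $p(u)$, and let the query indicate the new leaves. The terminals are then exactly the boundary set.

## III. Compatibility of Higher Order

**Definition 4 ($h$-compatibility).** A partial mechanism is *$h$-compatible* if its restriction to every nonempty set of at most $h$ terminals is extendable to all of $\mathcal G$.

For $k=2$, the result of [3] says that 2-compatibility implies extendability. The conditions used there travel along paths. With more outputs, conditions also combine at a vertex, because lower bounds on $k-1$ colors give an upper bound on the last one.

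**Definition 5 (Induced conditions of order $d$).** Let
$$U_i^0(v)=\min_{u\in S}R(u,v)p_i(u),\qquad L_i^0(v)=\max_{u\in S}\frac{p_i(u)}{R(u,v)},$$
and recursively
$$U_i^{d+1}(v)=\min\Big\{U_i^d(v),\ \min_{x\in V}R(x,v)\Big(1-\sum_{j\ne i}L_j^d(x)\Big)\Big\},$$
$$L_i^{d+1}(v)=\max\Big\{L_i^d(v),\ \max_{x\in V}\frac{1-\sum_{j\ne i}U_j^d(x)}{R(x,v)}\Big\}.$$

The following facts are immediate by induction on $d$.

**Lemma 1.** *Each $U_i^d(v)$ is concave in $p$, and each $L_i^d(v)$ is convex in $p$. Each of these numbers is attained by an expression involving at most $(k-1)^d$ terminals. It is a valid upper (respectively, lower) bound on $q_i(v)$ for every $\varepsilon(\cdot)$-DP mechanism $q$ that agrees with $p$ on those terminals.*

**Definition 6 (Box and pair systems).** The *box system* of order $D$ has real unknowns $q_i(v)$. It consists of (1) and $L^D\le q\le U^D$. The *pair system* of order $D$ adds, for every $v$ and $i\ne j$,
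$$1-\sum_{l\ne i,j}U_l^D(v)\ \le\ q_i(v)+q_j(v)\ \le\ 1-\sum_{l\ne i,j}L_l^D(v).\tag{3}$$

Neither system requires $\sum_iq_i(v)=1$, and every inequality involves at most two unknowns. Every extension solves both systems. Every solution is nonnegative and equals $p$ on $S$.

The function $L_i^D$ is a maximum of functions $c/R(x,\cdot)$ with $c\ge0$, so it satisfies (1). Hence the box system is feasible if and only if $L^D\le U^D$.

## IV. Main Results

Fix $k\ge3$ and $r>1$. Constants in $\mathcal O(\cdot)$ may depend on both. Put
$$\gamma=r-k+2,\qquad \psi=\begin{cases}\dfrac{r+1}{3r},&k=3,\\[2mm]\dfrac{r^2+1}{3r^2-1},&k\ge4.\end{cases}$$
The thresholds are the values of $r>1$ that solve
$$\alpha_k:\quad\gamma(2r^2-1)=1,\qquad\qquad\beta_k:\quad r^2\gamma=\psi.\tag{4}$$

The quantity $r^2\gamma$ is nonpositive for $r\le k-2$ and increasing afterwards, while $\psi$ and $r^2/(2r^2-1)$ are positive and decreasing. So each equation has one solution, and its left side is the larger one exactly above that solution. Comparing the two right sides gives $k-2<\beta_k<\alpha_k<k-1$.

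| $k$ | 3 | 4 | 5 |
|---|---|---|---|
| $\beta_k$ | 1.330 | 2.100 | 3.041 |
| $\alpha_k$ | 1.366 | 2.125 | 3.057 |

The first threshold determines whether a bounded compatibility test exists.

**Theorem 1.**

1. *If $r>\alpha_k$, there is $h=h(k,r)$ such that every $h$-compatible partial mechanism on an instance with floor $r$ is extendable. Extendability can be decided with $\mathcal O(|E|+|V|\log|V|)$ arithmetic operations and comparisons.*
2. *If $r<\alpha_k$, then for every $h$ there is a tree with $\varepsilon(\cdot)\equiv\log r$ and an $h$-compatible partial mechanism on it that is not extendable.*

The second threshold marks the arrival of general linear programming.

**Theorem 2.**

1. *If $r>\beta_k$, there is $D=D(k,r)$ such that a partial mechanism on an instance with floor $r$ is extendable if and only if its pair system of order $D$ is feasible.*
2. *Let $r<\beta_k$ be rational. Any system $Ax\le b$ whose nonzero integer entries have $N$ bits in total can be converted, in nearly linear time, into an instance with $\mathcal O(N)$ vertices and edges and $\varepsilon(\cdot)\equiv\log r$. The instance is extendable if and only if the system has a real solution, and an affine map turns any extension into a solution. Moreover, extendability with $\varepsilon(\cdot)\equiv\log r$ is P-complete under logarithmic-space reductions.*

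Systems with two variables per inequality can be solved in strongly polynomial time [16]. Their feasibility can also be decided in polylogarithmic space [17].

A graph of datasets is usually exponentially large in the number of individuals. Let $\mathrm{CUBE}(k,r)$ be the extendability problem with floor $r$ on the hypercube $\{0,1\}^n$. Its input consists of Boolean circuits that compute membership in $S$ and the rational numbers $p_i(u)$ and $e^{\varepsilon(u,v)}$. Invalid outputs are replaced by default values, and an empty $S$ counts as extendable.

**Theorem 3.** *For rational $r>1$, the problem $\mathrm{CUBE}(k,r)$ is*

- *coNP-complete if $r>\alpha_k$;*
- *PSPACE-complete if $\beta_k<r<\alpha_k$;*
- *EXP-complete if $r<\beta_k$.*

*In each case, hardness holds when $\varepsilon(\cdot)$ takes at most two values.*

In the last case, the time hierarchy theorem rules out a polynomial-time algorithm unconditionally. We now describe the main ideas.

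### A. Where the Thresholds Come From

Suppose that $q_i(y)=\rho\,q_i(x)$, where $\rho=R(x,y)\ge r$. The other colors shrink by a factor of at most $\rho$, so $\rho q_i(x)+(1-q_i(x))/\rho\le1$. This gives
$$q_i(x)\le\frac1{1+\rho}\le\frac1{1+r}.\tag{5}$$
Thus a vertex at which every color is at a lower bound needs $k\ge1+r$. For $k=2$ there is no such vertex, which explains the simplicity of the binary case.

For larger $k$, such vertices can alternate with vertices at which every color is at an upper bound. Along an alternating chain, the probabilities obey a contracting recursion that pushes one entry up towards $r^2\gamma/(1+r)$. The equations (4) describe when a single distribution has room to meet two long chains, and when it has room to meet three.

### B. An Example with Three Outputs

Take $k=3$ and $r=1.3$, and measure probability in units of $1/117$. Since $50/117<1/(1+r)$, terminal neighbors can force an entry to equal $50$. We can therefore create three vertices with distributions
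$$(30+\xi,\,37-\xi,\,50),\quad(50,\,30+\xi',\,37-\xi'),\quad(37-\xi'',\,50,\,30+\xi'').$$

Consider a common neighbor of the first two whose second entry is capped at $29.9$. Its mass is at most $117+1.3(\xi-\xi')$, so $\xi\ge\xi'$. A common neighbor of all three has mass at most $117+1.3(\xi+\xi'+\xi'')$, so $\xi+\xi'+\xi''\ge0$. For small $\xi,\xi',\xi''$, these neighbors impose nothing else.

### C. Outline of the Proofs

- **Extracting an obstruction:** We move a non-extendable $p$ towards the uniform distribution until it becomes extendable. Duality then gives a network of tight conditions.
- **Bounding its shape:** Above $\alpha_k$, all alternating walks in this network are short. Above $\beta_k$, no vertex starts long walks in three colors. The box system detects obstructions of the first kind, and the pair system detects those of the second.
- **Matching constructions:** Below $\alpha_k$ we build arbitrarily long chains of comparisons. Below $\beta_k$ we also build three-term inequalities.

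## V. Technical Statements and Proofs

### A. The Network of Tight Conditions

Let $p$ be a non-extendable partial mechanism on an instance with floor $r$. Put $p^\tau=(1-\tau)p+\tau(1/k,\dots,1/k)$. The set of $\tau\in[0,1]$ for which $p^\tau$ is extendable is closed and contains $1$. Let $\tau^*>0$ be its least element. Write $p^*=p^{\tau^*}$, and fix an extension $q$ of $p^*$. By (2), all entries of $q$ are positive.

A triple $e=(x,y,i)$ with $x\ne y$ is *tight* if $q_i(y)=R(x,y)q_i(x)$. We view it as an arc $x\to y$ of color $i$. For $z:V\to\mathbb R^k$, put
$$\ell_e(z)=\frac{z_i(x)}{q_i(x)}-\frac{z_i(y)}{q_i(y)}.$$

**Lemma 2.** *There are real numbers $\lambda_x$ for $x\notin S$, and a nonempty set of tight arcs, called wires, with weights $f_e>0$, for which the following holds. Call $x$ a source if $\lambda_x>0$ and a sink if $\lambda_x<0$.*

1. *Every wire goes from a source or a terminal to a sink or a terminal.*
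2. *Every source and every sink is an end of a wire of each color.*
3. *For every $z$ that vanishes on $S$,*
$$\sum_ef_e\ell_e(z)=\sum_{x\notin S}\lambda_x\sum_iz_i(x).\tag{6}$$

*Proof.* Let $Z$ be the space of all $z$ that vanish on $S$ and satisfy $\sum_iz_i(x)=0$ for every $x$. Suppose that some $z\in Z$ has $\ell_e(z)>0$ on all tight arcs. For small $\eta>0$, the mechanism $q+\eta z$ satisfies all of (2) strictly. It still does so after $p^*$ is replaced by $p^\tau$ with $\tau$ slightly below $\tau^*$. This is a contradiction.

In particular, tight arcs exist. By Gordan's theorem of the alternative, there are weights $f_e\ge0$ on them, not all zero, such that $\sum f_e\ell_e$ vanishes on $Z$. Regard the weights of color $i$ as a flow. Vanishing on $Z$ means that its net outflow at $x\notin S$ equals $\lambda_xq_i(x)$, with $\lambda_x$ independent of $i$. This gives (6).

The flow is acyclic, because $q_i$ increases along its arcs. Decompose it into paths from vertices of positive net outflow to vertices of negative net outflow. By (2) and $R(x,x'')\le R(x,x')R(x',x'')$, the ends of each path form a tight arc. Replace each path by that arc. Net outflows do not change, and all three claims follow. ∎

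Sources and sinks are called *junctions*. A *walk* traverses wires in either direction, passes only through junctions, and changes color at each junction it passes. It may repeat vertices and wires.

A *slot* is a pair $(x,i)$ of a junction and a color. Its *depth* is the supremum of the number of wires in a walk that leaves $x$ in color $i$. Every slot has depth at least one.

**Lemma 3.** *Compute the induced conditions from $p^*$.*

1. *If a slot $(x,i)$ has depth at most $d$, then $L_i^d(x)\ge q_i(x)$ when $x$ is a source, and $U_i^d(x)\le q_i(x)$ when $x$ is a sink.*
2. *If all slots of a junction $x$ other than $(x,i)$ have depth at most $d$, then $U_i^{d+1}(x)\le q_i(x)$ when $x$ is a source, and $L_i^{d+1}(x)\ge q_i(x)$ when $x$ is a sink.*

*Proof.* We prove the first claim by induction, the case $d=0$ being vacuous. Let $x$ be a source and $x\to y$ a wire of color $i$. If $y$ is a terminal, then $L_i^0(x)\ge q_i(y)/R(x,y)=q_i(x)$. Otherwise $y$ is a sink whose other slots have depth at most $d-1$. Hence
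$$L_i^d(x)\ge\frac{1-\sum_{j\ne i}U_j^{d-1}(y)}{R(x,y)}\ge\frac{q_i(y)}{R(x,y)}=q_i(x).$$
Sinks are symmetric. The second claim follows from the first by Definition 5, using $R(x,x)=1$. ∎

### B. Long Walks

Assume that $r>\beta_k$, so $\gamma>0$. Write $\hat x=(1+r)q(x)$, and let $\hat x(J)=\sum_{i\in J}\hat x_i$. By (5), every entry of $\hat x$ is at most $1$ when $x$ is a source. The total mass is $1+r=k-1+\gamma$, so a source satisfies
$$|J|-1+\gamma\le\hat x(J)\le|J|\qquad(J\subseteq[k]).\tag{7}$$

If $\gamma>1$, there are no sources and every walk has at most two wires. For the rest of this subsection assume $\gamma\le1$, and put
$$w=1+\gamma,\qquad\theta=\min\{r^2\gamma,\ w/2\}\in[\gamma,1].$$
There are three cases.

- If $r>\alpha_k$, then $\theta=w/2>1/2$.
- If $r\le\alpha_k$ and $k=3$, then $w=r<\sqrt2$ and $\theta=r^2\gamma>\psi>1/2$.
- If $r\le\alpha_k$ and $k\ge4$, then $r>2$, $w<8/7$ and $\theta=r^2\gamma>\psi>1/3$. Moreover,
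$$(r^2+1)\theta>\frac{(r^2+1)^2}{3r^2-1}\ge\frac{25}{11}>w+1.\tag{8}$$

In every case,
$$(r^2+1)\theta>w,\qquad\text{and}\qquad4\theta>w^2\ \text{ if }\gamma<1.\tag{9}$$

We will repeatedly use the following estimate.

**Lemma 4.** *Let $a\to y$ be a wire of color $i\in J$. Suppose that $\hat a_i\ge\sigma\ge0$, $\hat a(J)\ge m$ and $(r^2+1)\sigma\ge m$. Then*
$$\hat y(J)\ge r\sigma+\frac{m-\sigma}r.$$

*Proof.* With $\rho=R(a,y)\ge r$, we have
$$\hat y(J)\ge\rho\hat a_i+\frac{m-\hat a_i}\rho\ge\rho\sigma+\frac{m-\sigma}\rho.$$
The last expression exceeds the claimed bound by $(\rho-r)\big(\sigma-\frac{m-\sigma}{\rho r}\big)\ge0$. ∎

**Lemma 5 (Contraction).** *There is $c=c(k,r)\in(0,1)$ with the following property. Let sources $a,b$ have wires to a sink $y$ of colors $i\ne j$, respectively. Then, for every $j'\ne j$,*
$$(\theta-\hat b_{j'})_+\le(1-c)\,(\theta-\hat a_i)_+ .$$

*Proof.* If $\gamma=1$, the left side is zero by (7). Let $\gamma<1$, and put $g=(2\sqrt\theta-w)/r$. By (9), $0<g<1$. Write $s'=\hat b_{j'}$ and $s=\min\{\hat a_i,\theta\}\in[\gamma,\theta]$. We may assume $s'<\theta$. Choose $l\notin\{i,j\}$ such that $j'\in\{i,l\}$.

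We first bound the colors $i$ and $l$ of $y$. Let $\rho=R(a,y)$. By (7), $\hat a_i+\hat a_l\ge w$. Therefore
$$\hat y_i+\hat y_l\ge\rho s+\frac{w-s}\rho=rs+\frac{w-\theta}r+G(s),\tag{10}$$
where the equality defines the affine function $G$. By (9),
$$G(\theta)=(\rho-r)\Big(\theta-\frac{w-\theta}{\rho r}\Big)\ge0.$$
Since $\gamma\ge\theta/r^2$,
$$G(\gamma)=(\rho-r)\gamma+\frac1\rho-\frac{w-\theta}r\ \ge\ \frac{\rho\theta}{r^2}+\frac1\rho-\frac wr\ \ge\ g.$$
As $0<\theta-\gamma\le1$, interpolation gives $G(s)\ge g(\theta-s)$.

Now let $J=[k]\setminus\{i,l\}$. By (7), $\hat b(J)\ge r-s'$ and $\hat b_j\ge w-s'>1/2$. Since $(r^2+1)/2\ge r$, Lemma 4 applies and gives
$$\hat y(J)\ge r(w-s')+\frac{r-w}r.\tag{11}$$
The left sides of (10) and (11) sum to $1+r$. Rearranging,
$$rs'\ge rs+g(\theta-s)+\Big(r\gamma-\frac\theta r\Big)\ge rs+g(\theta-s).$$
This is the claim with $c=g/r$. ∎

**Lemma 6.** *There is $D_0=D_0(k,r)$ for which the following holds. Call a slot deep if its depth exceeds $D_0$.*

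1. *If $r>\alpha_k$, every walk has at most $2D_0+2$ wires.*
2. *If $\beta_k<r\le\alpha_k$, no junction has three deep slots.*

*Proof.* Fix $\theta'<\theta$, close enough to $\theta$ in terms of $k$ and $r$. We take it so that the strict lower bounds on $\theta$ listed above also hold for $\theta'$. Call a wire $a\to y$ of color $i$ *heavy* if $a$ is a source and $\hat a_i\ge\theta'$.

Choose $n$ with $(1-c)^n\le\theta-\theta'$, and let $D_0=2n+2$. Apply Lemma 5 $n$ times along a long walk, moving towards its start. This shows two things.

- Every deep slot of a sink carries a heavy wire.
- Every deep slot $(x,j)$ of a source carries a wire to a sink that has a heavy wire of some color $i\ne j$.

In each of the three cases below we derive an inequality that fails at $\theta'=\theta$. It therefore also fails for $\theta'$ close to $\theta$.

**Case 1: $r>\alpha_k$, and a sink $y$ has two deep slots $i,j$.** We have $\hat y_i\ge r\theta'$. Apply Lemma 4 to the heavy wire of color $j$, with $J=[k]\setminus\{i\}$, $m=r$ and $\sigma=\theta'>1/2$. Then
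$$1+r\ge2r\theta'+\frac{r-\theta'}r,\qquad\text{that is,}\qquad\theta'(2r^2-1)\le r^2.$$
At $\theta'=w/2$ this reads $\gamma(2r^2-1)\le1$, which is false.

In a walk with $2D_0+3$ wires, both ends of the middle wire have two deep slots, and one of them is a sink. This proves the first claim.

**Case 2: $r\le\alpha_k$, and a sink $y$ has three deep slots $i,j,l$.** If $k=3$, then $1+r\ge3r\theta'$. If $k\ge4$, apply Lemma 4 to the heavy wire of color $i$, with $J=[k]\setminus\{j,l\}$ and $m=r-1$. This is allowed because $(r^2+1)/3>r-1$. We get
$$1+r\ge3r\theta'+\frac{r-1-\theta'}r.$$
In both cases $\theta'\le\psi$, whereas $\theta>\psi$.

**Case 3: $r\le\alpha_k$, and a source $x$ has three deep slots $j,j',j''$.** Let $t=\hat x_j$ be the largest of the three entries. By (7), $t\ge t_1:=(w+1)/3$. There is a wire $x\to y$ of color $j$ to a sink that has a heavy wire of color $i\ne j$.

Put $K=\{i,j',j''\}$ and $m=|K|-1+\gamma$. Then $m=w$, or $m=w+1$ and $k\ge4$. By (7)–(9) and Lemma 4,
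$$\hat y(K)\ge r\theta'+\frac{m-\theta'}r.\tag{12}$$
We claim that
$$\hat y([k]\setminus K)\ge rt_1+\frac{r-m}r.\tag{13}$$
For $k=3$ we have $m=r$, and (13) follows from $\hat y_j\ge rt$. For $k\ge4$, put $\rho=R(x,y)\ge r>2$. Since $\hat x(K)\le2t+m-w$,
$$\hat y([k]\setminus K)\ \ge\ \rho t+\frac{1+r+w-m-3t}\rho\ \ge\ \rho t_1+\frac{r-m}\rho\ \ge\ rt_1+\frac{r-m}r.$$
The second step uses $\rho^2>3$, and the third uses $r^2t_1\ge r-m$.

Adding (12) and (13) gives $t_1+\theta'(1-r^{-2})\le1$. At $\theta'=\theta=r^2\gamma$ this reads $3\theta-2\gamma\le1$. For $k=3$ this is false, since $3\theta>1+1/r$ and $r\le\alpha_3$ implies $2\gamma\le1/r$. For $k\ge4$ it is false because
$$3\theta-2\gamma=\theta\,\frac{3r^2-2}{r^2}>\frac{(r^2+1)(3r^2-2)}{r^2(3r^2-1)}>1.\qquad∎$$

### C. Deciding Extendability

*Proof of Theorem 1(1) and Theorem 2(1).* Suppose that $p$ is not extendable, but its box or pair system of order $D$ has a solution $q^0$. We specify the system and $D$ below. Put
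$$q'=(1-\tau^*)q^0+\tau^*(1/k,\dots,1/k).$$
By Lemma 1, each system is jointly convex in the partial mechanism and the unknowns. The uniform mechanism solves it for $p^1$. Hence $q'$ solves it for $p^*$.

Since $r>1$ and $\tau^*>0$, the vector $q'$ satisfies (2) strictly. Thus $z=q'-q$ vanishes on $S$, and
$$\ell_e(z)>0\quad\text{for every wire }e.\tag{14}$$

**Bounded walks.** Suppose that every walk has at most $D$ wires, and take a wire $x\to y$ of color $i$. At each end that is a junction, the other slots have depth at most $D-1$. Lemma 3(2) and the box constraints give $z_i(x)\le0\le z_i(y)$. This contradicts (14).

For $r>\alpha_k$, Section V-B bounds the length of all walks by some $D=D(k,r)$. So $p$ is extendable if and only if $L^D\le U^D$. By Lemma 1, a violation of this inequality is witnessed by at most $h=2(k-1)^D$ terminals. The pair system contains the box system, so it is exact too.

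**The range $\beta_k<r\le\alpha_k$.** Use the pair system with $D=2D_0+1$. Call a slot *live* if it is deep and its junction has exactly two deep slots. Let $z'$ equal $z$ on live slots and zero elsewhere.

Suppose that a source $x$ has live slots $i,j$. Lemma 3(1) and (3) give $z_i(x)+z_j(x)\le0$. At a sink the inequality is reversed. Hence, by (6),
$$\sum_ef_e\ell_e(z')\le0.\tag{15}$$

Consider a wire $e$ from $x$ to $y$, of color $i$.

- If neither of its ends is a live slot, then $\ell_e(z')=0$.
- If both are, then $\ell_e(z')>0$ by (14).
- Suppose that only $(x,i)$ is live. If $y$ is a terminal, then $z_i(y)=0$. Otherwise $(y,i)$ is deep, since a walk can go from $y$ to $x$ and continue through the other deep slot of $x$. By Lemma 6(2), it is the only deep slot of $y$. Lemma 3(2) then gives $z_i(y)\ge0$. In either case $\ell_e(z')\ge\ell_e(z)>0$.
- The case in which only $(y,i)$ is live is symmetric.

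Every slot carries a wire, so (15) shows that no slot is live. Thus no junction has two deep slots, and every walk has at most $2D_0+1=D$ wires. We have already seen that this is impossible.

It remains to bound the running time, which we do for the following algorithm.

> **Algorithm 1: Deciding extendability for $r>\beta_k$**
>
> **Input:** $\mathcal G$, the numbers $e^{\varepsilon(u,v)}\ge r$, and $p:S\to\Delta$.
>
> 1. For $d=0,\dots,D$, compute $L^d$ and $U^d$. Reject as soon as $L^d\not\le U^d$, or $\sum_iL_i^d(x)>1$ for some $x$.
> 2. If $r>\alpha_k$, accept.
> 3. Otherwise, accept if and only if the pair system is feasible.

Each round of step 1 consists of $2k$ multi-source shortest-path computations with multiplicative weights. The rejection test keeps the initial labels for $U$ nonnegative, and negative initial labels for $L$ can be dropped. Dijkstra's algorithm with Fibonacci heaps [18] performs each computation with $\mathcal O(|E|+|V|\log|V|)$ operations. ∎

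For $k=2$ there are no sources, by (5). The bounded-walk argument then gives $h=2$, which recovers the criterion of [3] for positive $\varepsilon(\cdot)$.

### D. Simulating Linear Inequalities

We turn to the lower bounds. In this subsection every edge has parameter $\log r$.

**Definition 7 (Admissible and branching pairs).** For real numbers $s,t$, put $\omega=s+t$ and $M=\omega+k-2$. The pair $(s,t)$ is *admissible* if
$$r^{-2}<s\le t<1,\qquad M>1+r,\tag{16}$$
$$r\omega+\frac{t+k-3}r<M<r\omega+r(s+k-3).\tag{17}$$
An admissible pair is *branching* if $s<t$ and either
$$3rs=s+t+1,\tag{18}$$
or
$$k\ge4\quad\text{and}\quad3rs+\frac{t+k-4}r<M<3rs+r(t+k-4).\tag{19}$$

**Lemma 7.** *If $r<\alpha_k$, an admissible pair exists. If $r<\beta_k$, a branching pair exists. For rational $r$, these pairs can be chosen rational.*

*Proof.* We use $k-3=r-1-\gamma$ throughout.

Let $r<\alpha_k$, so $\gamma<1$, and take $t=s$. Conditions (16) and (17) hold if
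$$\max\Big\{\frac1{r^2},\frac1{3r-2},\frac{1+\gamma}2\Big\}<s<\min\Big\{1,\ \frac{r+(k-3)(r-1)}{2r^2-2r+1}\Big\}.$$
The three lower bounds are less than $1$. They are less than the last fraction because, respectively, $(r-1)(r^2-r+1)>0$, $r^2>1$ and $\gamma(2r^2-1)<1$.

Now let $r<\beta_k$. Suppose first that $k=3$ or $\gamma\le0$. Then $\gamma(3r^3-1)<2$; for $k=3$ this is a restatement of $r<\beta_3$. Take $t=(3r-1)s-1$, so that (18) holds and $M=3rs+k-3$. The right inequality in (17) follows from $s<t$. The remaining requirements become
$$\max\Big\{\frac1{r^2},\frac1{3r-2},\frac{2+\gamma}{3r}\Big\}<s<\min\Big\{\frac2{3r-1},\ \frac{r^2+1+(k-3)(r-1)}{3r^3-3r^2+3r-1}\Big\}.$$
The lower bounds are less than $2/(3r-1)$ because, respectively, $(2r-1)(r-1)>0$, $r>1$ and $\gamma(3r-1)<2$. They are less than the last fraction because, respectively, $(r-1)^2(r^2-r+1)>0$, $r^2>1$ and $\gamma(3r^3-1)<2$.

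Finally, suppose that $k\ge4$ and $\gamma>0$. Then $r>2$ and $1/3<\psi<1/2$. Choose
$$\max\{r^2\gamma,1/3\}<s<\psi,\qquad t=1+\gamma-s\in(1/2,1),$$
so that $M=1+r$. The left inequality in (17) is equivalent to $r^2\gamma<s$. The left inequality in (19) is equivalent to $s<\psi$. The right inequalities follow from $r\omega>\omega+1$ and $3rs+rt>r+1$. Increasing $t$ slightly gives $M>1+r$ and preserves the other inequalities.

In all cases the free parameters range over open sets, so they can be chosen rational. ∎

An *elementary system* has real variables and constraints of the forms
$$x=c\ \ (c\in\{-1,0,1\}),\qquad x\ge y,\qquad x+y+z\ge0,\qquad x+y+z\le0.$$
It is a *comparison system* if it uses only the first two forms.

**Lemma 8 (Simulation).** *Consider a comparison system with $r<\alpha_k$, or any elementary system with $r<\beta_k$. Replacing each variable and constraint by a fixed gadget gives an instance with the following properties.*

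1. *Every extension yields a solution of the system through an affine map.*
2. *Every solution with values in $[-1,1]$ arises from an extension whose entries are bounded below by a positive constant depending only on $k$ and $r$.*

*For rational $r$, the gadgets are rational.*

*Proof.* Take a pair from Lemma 7, and scale all distributions to have mass $M$. Each non-terminal vertex will have a positive *base vector*. Its *deviation* is its actual vector minus its base vector. Write $a\approx b$ if $1/r<a/b<r$.

**Pins.** Let a vertex have base vector $b$, and let $c$ be close to $b_i$. A *lower pin* is a new terminal leaf whose entry $i$ is $rc$ and whose other entries are proportional to those of $b$. It forces entry $i$ of the vertex to be at least $c$. An *upper pin* uses $c/r$ instead, and forces the entry to be at most $c$.

At $c=b_i$, the proportionality factors are
$$\frac{M-rb_i}{M-b_i}\qquad\text{and}\qquad\frac{M-b_i/r}{M-b_i}.$$
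The first lies in $(1/r,1)$ if $b_i<M/(1+r)$. The second lies in $(1,r)$ if $b_i<rM/(1+r)$. By (16), we may therefore use lower pins on entries at most $1$, and upper pins on entries at most $r$. Near the base vector, a pin imposes only its intended inequality.

**Carriers.** For $i\ne j$ and $\sigma\in[s,t]$, a *carrier* of type $(i,j,\sigma)$ has base entry $\sigma$ in color $i$, entry $\omega-\sigma$ in color $j$, and entry $1$ elsewhere. The entries equal to $1$ are pinned from both sides. Its deviation is therefore $\xi$ in color $i$ and $-\xi$ in color $j$, for some *signal* $\xi$.

A carrier of type $(1,2,\omega/2)$ is also a carrier of type $(2,1,\omega/2)$, with the opposite signal.

**Links.** Let $i,l,j$ be distinct. Take carriers of types $(i,l,\sigma)$ and $(l,j,\sigma')$, with signals $\xi$ and $\xi'$. A *link* is a new common neighbor with base entries
$$r\sigma\ \text{ in color }i,\qquad r(\omega-\sigma')\ \text{ in color }j,\qquad\mu\ \text{ in color }l,\qquad\nu\ \text{ elsewhere}.$$
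Here $\mu\in(t/r,rs)$ and $\nu\in(1/r,r)$. By (16) and (17), they can be chosen to give mass $M$ whenever $|\sigma-\sigma'|$ is below a fixed positive constant. Put upper pins on all colors other than $i$ and $j$.

For every $u\in[s,t]$ we have $ru\approx1$ and $\mu\approx u$. So at the base vectors each of the two carrier edges has exactly one tight inequality. These two inequalities say that the deviation $z$ of the link satisfies
$$z_i\le r\xi,\qquad z_j\le-r\xi'.$$
The other deviations are nonpositive, and all deviations sum to zero. Hence $\xi\ge\xi'$. Conversely, if $\xi\ge\xi'$ and both are small, take $z_i=r\xi$, $z_j=-r\xi$ and zero elsewhere.

**Adders.** Suppose that the pair is branching. An *adder* has base entry $rs$ in colors $1,2,3$, and upper pins on all other colors. It has three carrier neighbors.

- Under (18), its other base entries are $1$. Its neighbors have types $(1,2,s),(2,3,s),(3,1,s)$, or else $(2,1,s),(1,3,s),(3,2,s)$. Here $rs\approx t$, since $s<t<r^2s$.
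- Under (19), its base entries are $\mu\approx t$ in color $4$ and $\nu\approx1$ in later colors, chosen to give mass $M$. Its neighbors have types $(1,4,s),(2,4,s),(3,4,s)$.

Each carrier edge again has exactly one tight inequality. It reads $z_i\le r\xi_i$, where $\xi_i$ is the signal of the neighbor whose type begins with $i$. Hence $\xi_1+\xi_2+\xi_3\ge0$. Conversely, for small signals with mean $\bar\xi\ge0$, take $z_i=r(\xi_i-\bar\xi)$ for $i\le3$ and zero elsewhere.

**Assembly.** Represent a variable $x$ by a carrier of type $(1,2,\omega/2)$ with signal $\eta x$, for a small constant $\eta>0$. Implement $x=c$ by two pins. Implement $x\ge y$ by a chain of three links through the color pairs
$$(1,2),\ (2,3),\ (3,1),\ (1,2).$$

For $x+y+z\ge0$, run a separate chain of links from each variable to a neighbor of a new adder. The color pairs follow the same cycle, while $\sigma$ moves from $\omega/2$ to $s$ in small steps. Under (19), the last link goes from a pair $(i,l)$ to $(l,4)$. Signals cannot increase along a chain, so the adder enforces the constraint.

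For $x+y+z\le0$, read the variables as carriers of type $(2,1,\omega/2)$. Then use the cycle $(2,1),(1,3),(3,2)$ in the same way. This proves the first claim, which needs no assumption that deviations are small.

For the second claim, give every new carrier on a chain the signal at the start of that chain. Fill in links and adders as above. Only finitely many base vectors occur, so one sufficiently small $\eta$ preserves positivity and all inequalities that are strict at the base vectors.

If the graph is disconnected, join consecutive variable vertices by paths of a sufficiently large constant length. The entries are bounded below, so linear interpolation along these paths is private. ∎

*Proof of Theorem 1(2).* Apply Lemma 8 to the infeasible system
$$x_0=0,\qquad x_0\ge x_1\ge\dots\ge x_{h+1},\qquad x_{h+1}=1.$$
The graph is a tree, and the partial mechanism is not extendable.

Given at most $h$ terminals, choose a link none of whose pins is among them. Give signal $0$ to the carriers before it and signal $\eta$ to those after it. In the notation of Lemma 8, give this link deviation $-r\eta$ in color $j$ and $r\eta$ in color $l$. Copy its distribution to its pins, and fill in all other links as before. The resulting mechanism is private and agrees with $p$ on the given terminals. ∎

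*Proof of Theorem 2(2).* Elementary constraints express $z=x+y$, through $x+y+z'=0$ and $z+z'+0=0$.

Discard the zero rows of $[A\ b]$ and the zero columns of $A$. Every subdeterminant of $[A\ b]$ is at most $2^N$ in absolute value, as is the $\ell_1$ norm of every row. By Cramer's rule, a feasible system has a solution with all $|x_j|\le2^N$.

Create a variable $u=2^{-2N}$ by requiring that $2N$ doublings of $u$ give $1$. Express $Ay\le bu$ by sums and doublings, following the binary expansions of the entries. This uses $\mathcal O(N)$ elementary constraints. Any solution gives a solution $x=y/u$ of the original system. Conversely, the bounded solution above keeps every variable in $[-1,1]$. Lemma 8 completes the reduction.

For P-hardness, encode a Boolean circuit as in [12]. A gate $g=\neg x$ becomes $g+x+(-1)=0$. A gate $g=x\vee y$ becomes
$$g\ge x,\quad g\ge y,\quad1\ge g,\quad g+g'+0=0,\quad x+y+g'\ge0.$$
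Each occurrence of a constant is a separate variable. Fix the inputs, and fix the output to $1$. The system is feasible exactly when the circuit accepts, and its solution then lies in $[-1,1]$. The gadget substitution takes logarithmic space. Membership in P follows from linear programming [19]. ∎

### E. The Hypercube

*Proof of Theorem 3.* We prove membership first, and then hardness.

**Membership.** If the circuits output $\ell$-bit numbers, then $R(u,v)\le2^{\ell n}$. So a path attaining $R(u,v)$ has at most $\ell n/\log_2r$ edges.

For $r>\alpha_k$, non-extendability is witnessed by two expressions attaining $L_i^D(v)>U_i^D(v)$. They involve $\mathcal O(1)$ vertices and paths. The verifier need not check that the paths are shortest, since every path gives a valid bound. Hence the problem is in coNP.

For $r>\beta_k$, every coefficient of the pair system has polynomially many bits. It can be computed in polynomial space by exhaustive search. Lueker, Megiddo and Ramachandran [17] show that feasibility of a rational system of weak linear inequalities, with at most two variables each, is decidable in space polylogarithmic in the input length. Run their algorithm and recompute each input bit when it is needed. This places the problem in PSPACE.

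For every $r$, writing out the full linear program places the problem in EXP.

**coNP-hardness.** Given a formula $\phi$, let $S=\{(x,b):\phi(x)=1,\ b\in\{0,1\}\}$. Let $p(x,b)$ be the point mass at color $b+1$, and let $\varepsilon(\cdot)\equiv\log r$. Then $p$ is extendable exactly when $\phi$ is unsatisfiable.

**Succinct systems.** For $r<\alpha_k$, take a deterministic polynomial-space machine and an input. Introduce a variable $x_C$ for each configuration $C$. Require $x_C\ge x_{C'}$ when $C'$ is the successor of $C$. Fix the initial configuration to $0$ and the accepting ones to $1$. If the machine accepts, the system is infeasible. Otherwise, assign $0$ to reachable configurations and $1$ to all others. Since PSPACE is closed under complement, feasibility of these comparison systems is PSPACE-hard.

For $r<\beta_k$, apply the gate encoding of Section V-D to the tableau circuit of an exponential-time machine. This circuit has bounded fan-in and fan-out. Feasibility of the resulting elementary systems is EXP-hard.

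In both families, each variable occurs in $\mathcal O(1)$ constraints, which can be listed in polynomial time from its name. Feasible systems have solutions in $[-1,1]$. It remains to embed the graph of Lemma 8, without the paths added for connectivity, in a hypercube.

**Embedding.** Call the variable vertices and the adders *hubs*, and name them by distinct strings in $\{0,1\}^m$. Apart from pins, the graph consists of internally disjoint paths between hubs. Number the path ends at each hub by *ports* $1,\dots,d$, where $d=\mathcal O(1)$.

Every path starts at a variable. Its length is even if it ends at a variable, and odd if it ends at an adder. Inserting three links at its start adds six edges and preserves Lemma 8. We may therefore assume that all lengths lie between $2m+5$ and $2m+\mathcal O(1)$.

Divide the coordinates into registers $(X,Y,A,B,P,\pi)$, of lengths $m,\ m,\ d,\ d,\ m+\mathcal O(1)$ and $1$. Place hub $x$ at $(x,x,0,0,0,\pi_x)$, where $\pi_x=1$ exactly for adders. Route the path from port $a$ of $x$ to port $b$ of $y$ as follows, changing one bit at a time from left to right.

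1. Set bit $a$ of $A$, and change $Y$ from $x$ to $y$.
2. Set bit $b$ of $B$, and change $\pi$ to $\pi_y$.
3. Set the first $g$ bits of $P$, clear $A$, and clear $P$.
4. Change $X$ from $x$ to $y$, and clear $B$.

The route has length $2\,\mathrm{dist}(x,y)+2g+4+\pi_y$, where dist is Hamming distance. A suitable $g\ge0$ gives the required length.

A route repeats no vertex. At an interior vertex with $A\ne0$, the pair $(X,A)$ identifies the route. At any other interior vertex, $B\ne0$ and $(Y,B)$ identifies it. So the routes are internally disjoint, and the role of any vertex or edge can be computed in polynomial time. Add $2k$ more coordinates, and place the pins of each vertex by setting one of them.

Give the embedded edges the parameter $\log r$, and all other edges the parameter $\log r'$ for a large constant integer $r'>r$. An extension on the hypercube restricts to an extension on the embedded graph. Conversely, take the extension from Lemma 8(2) and assign the uniform distribution to all unused vertices. All entries are bounded below by a constant, so the remaining edges are satisfied when $r'$ is large enough. The hypercube instance is thus extendable exactly when the system is feasible. ∎
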